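\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\Cj}{C_{\mathrm{joint}}}
\newcommand{\Cs}{C_{\mathrm{sep}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bC}{\mathbf{C}}
\allowdisplaybreaks

\begin{document}
\title{Joint Coding Gain and the Maximal Inseparability of Parallel Gaussian $X$ Networks at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cadambe and Jafar showed that coding across carriers can increase the sum-capacity of every single-hop Gaussian network other than the MAC-Z-BC network. We ask how large the increase can be when every link carries a message. For the single-antenna $X$ network with $S$ transmitters and $D$ receivers, we study the largest factor by which joint coding beats separate coding, over all channel gains, powers and numbers of carriers. The factor is measured up to an additive constant per carrier that does not depend on the gains or the powers. We show that it is $(1+o(1))\frac{SD}{S+D}$ as $\min(S,D)\to\infty$. With two nodes on one side and $L\geq 2$ on the other, it is exactly $\frac{4L}{2L+1}$. The lower bounds come from explicit channels with gains $0$ and $1$. The upper bounds hold for all codes and all channel gains.
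\end{abstract}

\section{Introduction}

A parallel (multi-carrier) Gaussian network is \emph{separable} if its sum-capacity can always be reached by dividing the power among the carriers and coding on each carrier alone. Interference networks do not have this property \cite{CJinsep,Sankar}. Cadambe and Jafar \cite{CJmaczbc} classified all connected single-hop networks with single-antenna nodes, and found that only the MAC-Z-BC network and its sub-networks are separable. The examples in their proof show that joint coding gains a factor of $4/3$ in the $2$-user $X$ network, and $3/2$ in the $\Sigma$ network and its reciprocal.

This classification does not say how much can be lost by separate coding. In a $K$-user interference network the loss can be a factor of $K$, for a simple reason: a carrier that has only cross-links is worthless alone, yet it tells every receiver its interference. A central observation of \cite{CJmaczbc} is that a cross-link can be used for a message instead, and that in the $Z$ network this removes the gain altogether. It is therefore natural to ask how much of the gain survives in a large network in which \emph{every} link carries a message.

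Our main result is the following. \emph{At high SNR, the largest gain of joint coding in the $X$ network with $S$ transmitters and $D$ receivers is $(1+o(1))\frac{SD}{S+D}$ as $\min(S,D)\to\infty$.} For $S=D=K$, messages on the cross-links thus reduce the largest gain from $K$ to $K/2+o(K)$. We also find the exact high-SNR gain when $\min(S,D)=2$. The lower bound comes from channels in which each carrier has one degree of freedom, while $S+D-2$ carriers together have at least $SD-1$. The upper bound is obtained from a randomly wired network of copies of the transmitters and receivers.

\section{System Model : Parallel $X$ Networks}

\begin{definition}{\bf $X$ network} : The $S\times D$ $X$ network has $S$ transmitters, $D$ receivers, and an independent message $W_{j,i}$ of rate $R_{j,i}$ from each Transmitter $i$ to each Receiver $j$. An \emph{instance} consists of a number of carriers $F$, powers $\overline{P}=(P_1,\ldots,P_S)$, and complex gains $H_{j,i}(f)$ known to all nodes. In each channel use,
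$$Y_j(f)=\sum_{i=1}^{S}H_{j,i}(f)X_i(f)+Z_j(f),\qquad f=1,\ldots,F,$$
where the noises are independent and $\mathcal{CN}(0,1)$. The expected power of Transmitter $i$, summed over the carriers and averaged over the block length $T$, is at most $P_i$.
\end{definition}

As in \cite{CJmaczbc}, gains may be zero. A message has rate zero if its link vanishes on all carriers. Our upper bounds therefore apply to every single-hop topology with a message on each of its links.

\subsubsection*{Notation}
Logarithms are natural, $K=\min(S,D)$, and $R=\sum_{j,i}R_{j,i}$. The gain matrix of carrier $f$ is $\overline{H}(f)$. A \emph{matching} is a set of links no two of which share a node.

\subsection{Joint Coding Gain}

Let $\Cj$ be the sum-capacity of an instance. The best sum-rate of separate coding is
$$\Cs=\sup_{\sum_f\overline{P}^{[f]}\leq\overline{P}}\ \sum_{f=1}^{F}C\big(\overline{P}^{[f]},\overline{H}(f)\big),$$
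where $C(\cdot,\cdot)$ is the sum-capacity of a single carrier.

\begin{definition}{\bf Joint coding gain} : $\gamma(S,D)$ is the infimum of all $g\geq0$ for which there is a constant $\kappa=\kappa(g,S,D)$ such that every instance of the $S\times D$ $X$ network satisfies
$$\Cj\leq g\,\Cs+\kappa F.$$
\end{definition}

\subsubsection*{Remark}
The term $\kappa F$ makes $\gamma$ a high-SNR quantity. Since $\kappa$ does not depend on the gains, an upper bound on $\gamma$ also covers links whose strengths grow at different rates, and gains that are not generic.

Call a carrier \emph{nested} if its gains are $0$ or $1$ and the sets $\mathcal{N}_j=\{i:H_{j,i}=1\}$ form a chain under inclusion. The transpose of a nested carrier is nested.

\begin{lemma}\label{lem:nested}
The sum-capacity of a nested carrier is at most $\log(1+\sum_iP_i)$.
\end{lemma}

The proof is the acyclicity argument familiar from index coding and topological interference management (see \cite{Yi}). Number the receivers so that $\mathcal{N}_1\subseteq\cdots\subseteq\mathcal{N}_D$. Put $\mathcal{N}_0=\emptyset$ and let $Y_0$ be pure noise. Let $U_j$ consist of the messages $W_{k,i}$ with $k>j$ or $i\notin\mathcal{N}_j$, and let $W'_j=(W_{j,i})_{i\in\mathcal{N}_j}$. Then $U_{j-1}$ contains $U_j$ and $W'_j$, and it determines $X_i$ for every $i\notin\mathcal{N}_{j-1}$. By Fano's inequality,
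\begin{align*}
T\sum_iR_{j,i}-o(T)\leq I(W'_j;Y_j|U_j)&\leq h(Y_j|U_j)-h(Y_j|U_{j-1})\\
&=h(Y_j|U_j)-h(Y_{j-1}|U_{j-1}).
\end{align*}
The sum over $j$ is at most $h(Y_D)-h(Y_0)\leq T\log(1+\sum_iP_i)$, which proves the lemma.

\section{Main Result : The Extent of Inseparability of $X$ Networks}

\subsection{Background on $X$ Networks and Motivation}

We first justify the factor $K$ for interference networks. Take two carriers whose matrices have ones below the diagonal and zeros above it. Let the diagonal be all ones on the first carrier and all zeros on the second. With direct messages only, the first carrier has one degree of freedom by Lemma \ref{lem:nested}, and the second has none. Repeating the inputs and subtracting the outputs, as in \cite{CJinsep,Nazer}, gives $K$ degrees of freedom. Once the cross-links carry messages, the second carrier also has one degree of freedom, and the ratio drops to $K/2$. The question is whether some other choice of carriers can do substantially better.

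The closest earlier results are the following.
\begin{itemize}
\item Coding across on--off topologies of the $2\times2$ network is studied in \cite{SGJ,LKA,YW}. Li, Kao and Avestimehr \cite{LKA} send $3$ symbols over $2$ topologies. Yeh and Wang \cite[Lemma 2]{YW} send $8$ symbols over $5$ topologies, and give outer bounds for on--off links with fixed generic gains. The case $L=2$ of our second construction is essentially their code with unit gains.
\item With generic time-varying gains, the $S\times D$ network has $\frac{SD}{S+D-1}$ degrees of freedom \cite{CJX}. The converse in \cite{CJX} allows one degree of freedom to all messages that leave Transmitter $i$ or enter Receiver $j$. It needs the link $(j,i)$ to be present, and gives two if that link is absent. Summed over all pairs on triangular $K\times K$ carriers, it gives $\frac{K(3K-1)}{4K-2}\approx\frac{3K}{4}$.
\item Yuan, Sun and Jafar \cite{YSJ} bound rank-deficient MIMO interference networks by replicating the users. Their ``half the cake'' bound holds when the matrix of links without messages has full rank. We use their idea of replication. In our setting, however, every link has a message, and no rank condition can be assumed.
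\end{itemize}
Maximizing a ratio of rates over all channels follows the extremal viewpoint of \cite{CWJ}.

\subsection{Main Result : Bounds and Exact Values of the Joint Coding Gain}

\begin{theorem}\label{thm:main}
For all $S,D\geq2$, with $K=\min(S,D)$,
$$\frac{SD-1}{S+D-2}\ \leq\ \gamma(S,D)\ \leq\ \frac{SD}{S+D}+8\sqrt{K}\log K+2 .$$
The upper bound holds with an explicit additive constant: every instance satisfies
\begin{equation}\label{eq:main}
\Cj\leq\left(\frac{SD}{S+D}+8\sqrt{K}\log K+2\right)\Cs+4FK\log(S+D).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:two}
For all $L\geq2$,
$$\gamma(2,L)=\gamma(L,2)=\frac{4L}{2L+1}.$$
\end{theorem}

Since $\frac{SD-1}{S+D-2}\geq\frac{SD}{S+D}\geq\frac K2$, Theorem \ref{thm:main} gives $\gamma(S,D)=(1+o(1))\frac{SD}{S+D}$ as $K\to\infty$, uniformly in the ratio $S/D$. Its upper bound is meant for large networks, as the elementary bound $\gamma\leq K$ is better for small $K$. Its lower bound always exceeds $\frac{SD}{S+D-1}$. Thus carriers that have only one degree of freedom each can together have more degrees of freedom per carrier than a generic fully connected network. Theorem \ref{thm:two} shows that the factor $4/3$ found in \cite{CJmaczbc} for the $2$-user $X$ network can be raised to $8/5$, and at high SNR no further.

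The upper bounds are proved in Appendices \ref{app:main} and \ref{app:two}, after some common preparation in Appendix \ref{app:prelim}. The idea behind (\ref{eq:main}) is to decode many copies of the network one after another. A small random set of links is rewired so that receivers hear transmitters of later copies. Few messages are lost in this way. The rewired links act as a random sample of the interference at a receiver, so few of its other links rise above them. What those few links can carry is bounded by a small multiple of a rate achievable on that carrier alone. The remaining information terms telescope to $\frac{SD}{S+D}$.

We now prove the lower bounds. Let all powers equal $P$. Suppose that symbol $m\in\{1,\ldots,M\}$ goes from Transmitter $i(m)$ to Receiver $j(m)$, and that there are vectors $\mathbf{V}_m,\mathbf{U}_m\in\mathbb{C}^F$, independent of $P$, with
\begin{equation}\label{eq:linear}
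\mathbf{U}_m^{\mathsf T}\,\mathbf{H}_{j(m),i(m')}\mathbf{V}_{m'}=\begin{cases}1,&m=m',\\0,&m\neq m'.\end{cases}
\end{equation}
Here $\mathbf{H}_{j,i}$ is the diagonal matrix with entries $H_{j,i}(f)$. Each symbol then has an interference-free channel, so $\Cj\geq M\log P-O(1)$. If all carriers are nested, Lemma \ref{lem:nested} gives $\Cs\leq F\log(1+SP)$, and hence $\gamma\geq M/F$. It is therefore enough to give linear schemes over nested carriers that decode exactly in the absence of noise.

\subsubsection{The $S\times D$ network}
Put $v=D-1$, $F=S+D-2$ and $M=SD-1$. Note that
$$M=(S-1)v+F=(D-1)(S-1)+F.$$
The symbols are $s_1,\ldots,s_M$. Symbol $s_m$ belongs to Transmitter $i(m)=\min(S,\lceil m/v\rceil)$. Thus each of the first $S-1$ transmitters has $v$ consecutive symbols, and the last has $F$.

Label the carriers by the residues modulo $F$. Give Receiver $j$ the window
$$J_j=\{(j-1)(S-1)+1,\ \ldots,\ (j-1)(S-1)+F\}\subseteq\{1,\ldots,M\}.$$
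For $m\in J_j$, let Receiver $j$ hear exactly Transmitters $1,\ldots,i(m)$ on carrier $m\bmod F$, with unit gains. This specifies all the gains, and every carrier is nested.

Let $\omega$ be a primitive $F$th root of unity, and put
$$q(z)=\prod_{k=0}^{v-1}(1-\omega^kz)=\sum_{r=0}^{v}q_rz^r .$$
Transmitter $i$ sets $x_i(m)=0$ for $m\leq(i-1)v$. Since $q_0=1$, it can define the later terms recursively by
\begin{equation}\label{eq:filter}
\sum_{r=0}^{v}q_r\,x_i(m-r)=\begin{cases}s_m,&\text{if } 1\leq m\leq M\text{ and }i(m)=i,\\0,&\text{otherwise.}\end{cases}
\end{equation}
It sends $x_i(m)$ on carrier $m\bmod F$ for $(i-1)v<m\leq(i-1)v+F$.

For $i<S$ the recursion is homogeneous when $m>iv$, and its characteristic roots $1,\omega,\ldots,\omega^{v-1}$ are distinct because $v<F$. On $m>(i-1)v$, the sequence $x_i(m)$ is therefore a linear combination of the sequences $\omega^{km}$, and has period $F$. For $i=S$, the transmitted range already extends to $M$. In both cases the input of Transmitter $i$ on carrier $m\bmod F$ equals $x_i(m)$ whenever $(i-1)v<m\leq M$. Hence, for each $m\in J_j$, Receiver $j$ observes
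$$y(m)=\sum_{i\leq i(m)}x_i(m)=\sum_{i=1}^{S}x_i(m).$$
All receivers thus see windows of a single sequence. Setting $y(m)=0$ for $m\leq0$, we get from (\ref{eq:filter}) that
$$s_m=\sum_{r=0}^{v}q_r\,y(m-r),\qquad 1\leq m\leq M.$$
Receiver $1$ recovers $s_1,\ldots,s_F$. Each Receiver $j\geq2$ recovers the symbols indexed by the last $F-v=S-1$ elements of $J_j$. These sets partition $\{1,\ldots,M\}$, and we address each symbol to the receiver that recovers it. This proves the lower bound of Theorem \ref{thm:main}.

For example, when $S=D=3$, the numbers of transmitters heard on the four carriers are $(1,1,2,2)$ at Receiver $1$, $(3,3,2,2)$ at Receiver $2$, and $(3,3,3,3)$ at Receiver $3$. The receivers decode $4$, $2$ and $2$ symbols.

\subsubsection{The $2\times L$ network}
Use $2L+1$ nested carriers, labeled $0$ and $(i,k)$ for $i\in\{1,2\}$ and $1\leq k\leq L$. On carrier $0$ every receiver hears both transmitters. On carrier $(i,k)$, Receiver $k$ hears both, and the other receivers hear only Transmitter $i$.

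Transmitter $i$ has $2L$ symbols $\alpha_{i,k},\beta_{i,k}$. Let $\sigma_i=\sum_k\alpha_{i,k}$. It sends $\sigma_i$ on carrier $0$, $\alpha_{i,k}$ on carrier $(i,k)$, and $\beta_{i,k}+\sigma_i$ on carrier $(3-i,k)$. Receiver $k+1$ (modulo $L$) reads $\alpha_{i,k}$ directly from carrier $(i,k)$. Receiver $k$ computes
$$\sum_{l=1}^{L}Y_k(3-i,l)-Y_k(0)=(\sigma_{3-i}+\beta_{i,k}+\sigma_i)-(\sigma_1+\sigma_2)=\beta_{i,k}.$$
All $4L$ symbols are delivered, so $\gamma(2,L)\geq\frac{4L}{2L+1}$.

\subsubsection{The $L\times2$ network}
Transpose the carriers of the previous construction, and exchange $\mathbf{U}_m$ with $\mathbf{V}_m$. This preserves (\ref{eq:linear}) and keeps the carriers nested, so $\gamma(L,2)\geq\frac{4L}{2L+1}$.

\section{Conclusion}
Messages on the cross-links make the $Z$ network separable, but in a large $K\times K$ network they only halve the largest high-SNR gain of joint coding. We found this gain to first order for all $X$ networks with $\min(S,D)\to\infty$, and exactly for $\min(S,D)=2$. Two questions remain open. The first is the lower-order term: for $S=D=K$ our bounds are $\frac{K+1}{2}$ and $\frac K2+O(\sqrt K\log K)$. The second is whether the upper bounds hold without the additive constant, so that they also describe low and moderate SNR.

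\appendices

\section{Preliminaries for the Converses}\label{app:prelim}

Fix an instance and a sequence of codes with rates $R_{j,i}$ and vanishing error probability. The terms $o(1)$ and $o(T)$ refer to $T\to\infty$. For a given code, let $P_i^{[f]}$ be the power that Transmitter $i$ spends on carrier $f$. Rescale the inputs and subtract their means, so that each has mean zero and average power at most $1$ on each carrier. The gains become $h_{j,i}(f)=H_{j,i}(f)(P_i^{[f]})^{1/2}$. Put $a_{j,i}(f)=|h_{j,i}(f)|^2$. These numbers are bounded by a constant $a_{\max}$ that depends on the instance but not on the code.

Let $C_f$ be the sum-capacity of carrier $f$ at the powers $P_i^{[f]}$, so that $\sum_fC_f\leq\Cs$. We use only two achievable schemes on a carrier. Multiple access to Receiver $j$ gives
\begin{equation}\label{eq:mac}
\log\Big(1+\sum_ia_{j,i}(f)\Big)\leq C_f .
\end{equation}
Treating interference as noise on a matching $\mathcal{M}$, with powers $p_i\in[0,1]$, gives
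\begin{equation}\label{eq:tin}
\sum_{(j,i)\in\mathcal{M}}\log\left(1+\frac{a_{j,i}(f)p_i}{1+\sum_{(j',i')\in\mathcal{M},\,i'\neq i}a_{j,i'}(f)p_{i'}}\right)\leq C_f .
\end{equation}

We write $h_f^*$ and $I_f^*$ for entropy and information in one use of carrier $f$ when all inputs are independent and $\mathcal{CN}(0,1)$.

\begin{lemma}\label{lem:gauss}
Suppose that, on each carrier and in each channel use, the vectors $U$ and $V$ are linear combinations of white Gaussian noises and of the current symbols of independent codewords normalized as above. Suppose that the coefficients depend only on the carrier. Then, over the whole block, $h(U|V)\leq T\sum_fh_f^*(U|V)$.
\end{lemma}
\begin{IEEEproof}
On each carrier and in each channel use, subtract from $U$ the linear estimate from $V$ that is optimal for Gaussian inputs. Then $h(U|V)$ is at most the sum of the entropies of the errors. The inputs are independent and have average power at most $1$. The time-averaged error covariance on each carrier is therefore at most its value for Gaussian inputs, in the positive semidefinite order. The Gaussian entropy bound and the concavity of $\log\det$ finish the proof.
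\end{IEEEproof}

For $\bx\in[0,\infty)^F$, let $G_i(\bx)$ be an observation of $X_i$ alone, given on carrier $f$ by $\sqrt{e^{x_f}-1}\,X_i(f)$ plus fresh $\mathcal{CN}(0,1)$ noise. Let $\bC=(C_1,\ldots,C_F)$. By (\ref{eq:mac}), $e^{C_f}-1\geq a_{j,i}(f)$. From $G_i(\bC)$ and the other inputs one can therefore simulate the output of any receiver. By Fano's inequality,
\begin{equation}\label{eq:enh}
T\sum_jR_{j,i}-o(T)\leq I(X_i;G_i(\bC))\leq T\sum_fC_f .
\end{equation}
Similarly, (\ref{eq:mac}) and Lemma \ref{lem:gauss} give $\sum_iR_{j,i}\leq\sum_fC_f+o(1)$ for each $j$. Summing over the smaller side of the network yields
\begin{equation}\label{eq:trivial}
R\leq K\Cs .
\end{equation}

\section{Proof of the Upper Bound in Theorem \ref{thm:main}}\label{app:main}

Put $\epsilon=4\log K/\sqrt K$. If $\epsilon\geq1$, then (\ref{eq:main}) follows from (\ref{eq:trivial}). The same is true if $D>K^2$, because then $K=S$ and $\frac{SD}{S+D}>K-1$. We therefore assume that $\epsilon<1$ and $D\leq K^2$.

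\subsection*{Step 1 : A randomly wired network of copies}

Fix integers $1\leq n\leq N$. Take $n$ layers, each with a copy of every node. All copies use the given code, with independent messages and noises. Independently for each $(k,j,i)$, choose a layer $\pi(k,j,i)$. It equals each of $k+1,\ldots,n$ with probability $\epsilon/N$, and equals $k$ otherwise. Receiver $j$ of layer $k$ observes
$$Y_j^k(f)=\sum_{i=1}^{S}h_{j,i}(f)\,X_i^{\pi(k,j,i)}(f)+Z_j^k(f).$$
The wiring $\pi$ is the same for all carriers and channel uses. Entropies are computed for a fixed wiring, and $\E$ averages over the wiring. We write $X^k,Y^k$ for all inputs and outputs of layer $k$, and $X^{<k}$, $Y^{\leq k}$, etc., for sets of layers.

Each receiver hears exactly one copy of each transmitter, so its original decoder still works. In particular, $Y^k$ allows decoding of the messages of layer $k$ on all links with $\pi(k,j,i)=k$. Each link has this property with probability at least $1-\epsilon$. Since $X^k$ is independent of $X^{<k}$,
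$$\E\,I(X^k;Y^{\leq k}|X^{<k})\geq\E\,I(X^k;Y^k)\geq(1-\epsilon)TR-o(T).$$
Next we use the identity
\begin{equation}\label{eq:cons}
\sum_{k=1}^{n}I(X^k;Y^{\leq k}|X^{<k})=\sum_{k=1}^{n}\Big(h(Y^k|Y^{<k},X^{<k})-h(Z^k)\Big),
\end{equation}
a form of the conservation law for directed information \cite{Massey}. To check it, write the $k$th term on the left as
$$h(Y^k|Y^{<k},X^{<k})+h(Y^{<k}|X^{<k})-h(Y^{\leq k}|X^{\leq k}),$$
and note that the last two terms telescope. Apply Lemma \ref{lem:gauss} to the right side of (\ref{eq:cons}), and then use (\ref{eq:cons}) again on each carrier with Gaussian inputs. This gives
\begin{equation}\label{eq:stair}
(1-\epsilon)\,nR\leq\sum_{f=1}^{F}\sum_{k=1}^{n}\E\,I_f^*(X^k;Y^{\leq k}|X^{<k})+o(1).
\end{equation}

In Steps 2 and 3 we fix a carrier, drop the index $f$, and write $C=C_f$. Split the summand of (\ref{eq:stair}) as $A_{n,k}+\Delta_{n,k}$, where
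$$A_{n,k}=\E\,I^*(X^k;Y^{<k}|X^{<k}),\qquad\Delta_{n,k}=\E\,I^*(X^k;Y^k|Y^{<k},X^{<k}).$$

\subsection*{Step 2 : The terms $A_{n,k}$ telescope}

Keeping $N$ fixed, let $\Phi(k,l)=\E\,I^*(X^{>k};Y^{\leq k}|X^{\leq k})$ in the network with $n=k+l$ layers. This is $\E\log\det(I+QQ^\dagger)$, where $Q$ is the $kD\times lS$ matrix of links from the last $l$ layers to the first $k$. The probability $\epsilon/N$ does not depend on $n$. Deleting one layer of columns of $Q$ therefore gives the distribution of the matrix for $(k,l-1)$. By the chain rule,
$$A_{n,k}=\Phi(k-1,n-k+1)-\Phi(k-1,n-k).$$
Since $\Phi(\cdot,0)=0$, we have $\sum_{n=k}^{N}A_{n,k}=\Phi(k-1,N-k+1)$.

Hadamard's inequality for the rows of $Q$, with (\ref{eq:mac}), gives $\Phi(k,l)\leq kDC$. A column belonging to a copy of Transmitter $i$ has expected squared norm at most $\sum_ja_{j,i}\leq D(e^C-1)$. Hadamard's inequality for the columns, with Jensen's inequality, gives $\Phi(k,l)\leq lS(C+\log D)$. The function $\min\{tD,(N-t)S\}$ is concave and vanishes at $t=0$ and $t=N$, so its sum over the integers of $[0,N]$ is at most its integral. Hence
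\begin{equation}\label{eq:A}
\sum_{1\leq k\leq n\leq N}A_{n,k}\leq\frac{N^2}{2}\cdot\frac{SD}{S+D}\,(C+\log D).
\end{equation}

\subsection*{Step 3 : The terms $\Delta_{n,k}$ are small}

\begin{lemma}\label{lem:delta}
Let $l=n-k$ and $\theta=\epsilon l/N$. Then
$$\Delta_{n,k}\leq\min\left\{K,\ 2+\frac{4\log D}{\theta}\right\}C+3K\log(S+D)+\eta(l),$$
where the function $\eta$ depends only on $S,D,a_{\max}$, is bounded, and tends to $0$ as $l\to\infty$. For $l=0$ the minimum is read as $K$.
\end{lemma}

\begin{IEEEproof}
We always have $\Delta_{n,k}\leq D\log(1+Sa_{\max})$, so we may assume that $l\geq1$.

\emph{a) Removing correlations.} This part is in the spirit of the cavity method for sparse random matrices. Let $Q$ be the matrix of links from $X^{\geq k}$ to $Y^{<k}$. Given $(Y^{<k},X^{<k})$, the vector $X^{\geq k}$ is Gaussian with covariance $\Gamma=(I+Q^\dagger Q)^{-1}$. This matrix has size $S(l+1)$ and satisfies $0\prec\Gamma\preceq I$. Its distribution is unchanged if we permute the $l+1$ copies of any one transmitter.

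Generate the wiring of layer $k$ from independent Bernoulli($\theta$) variables $\xi_{j,i}$ and independent uniform indices $m_{j,i}\in\{k+1,\ldots,n\}$. The link $(j,i)$ goes to layer $m_{j,i}$ if $\xi_{j,i}=1$, and to layer $m_{0,i}=k$ otherwise. Let $\Gamma'$ be the conditional covariance of the list
$$\big(X_i^{m_{j,i}}:\ 0\leq j\leq D,\ 1\leq i\leq S\big).$$
The information in $\Delta_{n,k}$ is a function of $\Gamma'$, the $\xi_{j,i}$ and the gains. It is bounded by $D\log(1+S^2a_{\max})$ for every covariance matrix $\Gamma'$ with diagonal entries at most $1$.

Now let all $S(D+1)$ indices $m_{j,i}$, including the $m_{0,i}$, be independent and uniform on $\{k,\ldots,n\}$. With probability at least $1-SD/(l+1)$, we have $m_{j,i}\neq m_{0,i}$ for all $j\geq1$ and all $i$. Conditioned on this event, $\Gamma'$ has its original distribution, by the permutation invariance. The change of indices therefore alters the expectation by $O(1/l)$.

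Denote the diagonal entries of $\Gamma'$ by $p_i$ for $j=0$ and by $p_{j,i}$ for $j\geq1$. With the new indices, each off-diagonal entry has mean square at most
$$\frac{\E\operatorname{tr}\Gamma^2}{(l+1)^2}\leq\frac{S}{l+1}.$$
Also, $1/\Gamma_{cc}\leq(I+Q^\dagger Q)_{cc}$ for every $c$, so $\E[1/p_i]\leq1+Da_{\max}$.

Fix $\rho>0$. By Markov's inequality, all $p_i$ are at least $2\rho$ except with probability $O(\rho)$. The information is uniformly continuous on the compact set where $a_{j,i}\leq a_{\max}$, the matrix $\Gamma'\succeq0$ has diagonal entries at most $1$, and its block for $j=0$ is at least $\rho I$. Let $l\to\infty$ and then $\rho\to0$. It follows that replacing $\Gamma'$ by its diagonal alters the expectation by a quantity that tends to $0$, uniformly in $k$, $N$, $\theta$ and the gains. We absorb both errors into $\eta(l)$.

For diagonal $\Gamma'$ the information equals $\log\det(I+BB^\dagger)$, where
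$$B_{j,i}=(1-\xi_{j,i})\,h_{j,i}\sqrt{p_i/\nu_j},\qquad\nu_j=1+\sum_i\xi_{j,i}\,a_{j,i}\,p_{j,i}.$$
From now on we condition on $\Gamma$. All the variables $p_i,p_{j,i},\xi_{j,i}$ are then independent. For each $i$, the variables $p_i,p_{1,i},\ldots,p_{D,i}$ have a common distribution on $(0,1]$.

\emph{b) Reduction to a matching.} Put $b_{j,i}=a_{j,i}p_i/\nu_j$, so that $|B_{j,i}|^2\leq b_{j,i}\leq e^C$. The determinant of $I+BB^\dagger$ is the sum of the squared moduli of all square minors of $B$, including the empty one. Expanding the minors gives
$$\det(I+BB^\dagger)\leq\Big(\sum_{\mathcal{M}}\ \prod_{(j,i)\in\mathcal{M}}\sqrt{b_{j,i}}\Big)^2,$$
where $\mathcal{M}$ ranges over the at most $(S+D)^K$ matchings. Thus
\begin{equation}\label{eq:match}
\log\det(I+BB^\dagger)\leq\Lambda+2K\log(S+D),\qquad\Lambda=\max_{\mathcal{M}}\sum_{(j,i)\in\mathcal{M}}\log b_{j,i}.
\end{equation}
Clearly $\Lambda\leq KC$. Call a link \emph{exposed} if $b_{j,i}>1$. We may take the maximizing matching to consist of exposed links. Let $d_j$ be the number of exposed links at Receiver $j$.

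\emph{c) Few links are exposed.} We claim that, for every integer $w\geq1$,
\begin{equation}\label{eq:tail}
\Pr(d_j>w)\leq(1-\theta/2)^w .
\end{equation}
We may assume that $w<S$. Fix $j$ and condition on the unordered pairs $\{p_i,p_{j,i}\}$. Let $t_i=a_{j,i}\max(p_i,p_{j,i})$, and select $w$ indices with the largest $t_i$, breaking ties by index. If $d_j>w$, then $t_i>\nu_j$ for every selected index. On the other hand, the events
$$\{\xi_{j,i}=1\ \text{and}\ p_{j,i}\geq p_i\}$$
are independent over $i$, and each has probability at least $\theta/2$. The $i$th event implies $\nu_j>t_i$. None of them can therefore occur at a selected index, which proves (\ref{eq:tail}).

\emph{d) Comparison with a single-carrier scheme.} Consider the links $(j,i)$ of the maximizing matching that have $d_j\leq w$. Draw an arc to such a link $(j,i)$ from another such link $(j',i')$ if $(j,i')$ is exposed. Every in-degree is at most $w-1$. Every subgraph of the underlying undirected graph thus has a vertex of degree at most $2w-2$, and the graph can be colored with $2w-1$ colors.

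Activate one color class on the original carrier, with powers $p_i$. At each of its receivers, noise plus interference is at most $1+(K-1)\nu_j\leq K\nu_j$. By (\ref{eq:tin}), the sum of $\log(b_{j,i}/K)$ over the class is at most $C$. Each remaining link of the matching contributes at most $C$ to $\Lambda$. Hence
$$\Lambda\leq(2w-1)C+K\log K+C\,|\{j:d_j>w\}|.$$
Choose $w=\lceil2\log D/\theta\rceil$. By (\ref{eq:tail}), the last set has expected size at most $De^{-\theta w/2}\leq1$. Therefore
$$\E\Lambda\leq2wC+K\log K\leq\Big(2+\frac{4\log D}{\theta}\Big)C+K\log K.$$
Together with (\ref{eq:match}) and $\Lambda\leq KC$, this proves the lemma.
\end{IEEEproof}

\subsection*{Step 4 : Averaging over the number of layers}

Sum (\ref{eq:stair}) over $n=1,\ldots,N$ and divide by $N(N+1)/2$, which is the number of pairs $(n,k)$. Insert (\ref{eq:A}) and Lemma \ref{lem:delta}, use $\sum_fC_f\leq\Cs$, and let $T\to\infty$. Each value $l\in\{0,\ldots,N-1\}$ occurs for at most $N$ pairs. As $N\to\infty$, the average of $\eta(l)$ vanishes, and the sum over $l$ becomes an integral. With $\lambda=4\log D$, we obtain
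$$(1-\epsilon)R\leq\left(\frac{SD}{S+D}+2+\frac2\epsilon\int_0^\epsilon\min\Big\{K,\frac\lambda\theta\Big\}\,d\theta\right)\Cs+4FK\log(S+D).$$
Here we also used $\frac{SD}{S+D}\log D\leq K\log(S+D)$. Our assumptions give $e<\lambda\leq8\log K<2\sqrt K\leq K$. The integral is therefore at most
$$\int_0^1\min\Big\{K,\frac\lambda\theta\Big\}\,d\theta=\lambda\Big(1+\log\frac K\lambda\Big)\leq\lambda\log K\leq8\log^2K,$$
and its contribution to the bracket is at most $4\sqrt K\log K$. Finally, (\ref{eq:trivial}) gives $\epsilon R\leq(4\sqrt K\log K)\,\Cs$. Adding the two inequalities proves (\ref{eq:main}).

\section{Proof of the Upper Bound in Theorem \ref{thm:two}}\label{app:two}

We treat both networks together. The two \emph{hubs} $u=1,2$ are the transmitters in the $2\times L$ network and the receivers in the $L\times2$ network. Let $R_u$ be the total rate of the messages at hub $u$. The symbol $\lesssim$ denotes an inequality up to $\kappa F+o(1)$, with $\kappa$ depending only on $L$. Operations on vectors in $[0,\infty)^F$ are coordinatewise, and $|\bx|=\sum_fx_f$.

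Let $\bn_{u,k}$ be the vector with entries $\log(1+a(f))$, where $a(f)$ is the squared gain between hub $u$ and node $k$ of the other side. By (\ref{eq:mac}), $\bn_{u,k}\leq\bC$. Put
$$\bg_1=\max_k(\bn_{1,k}-\bn_{2,k})^+,\qquad\bg_2=\max_k(\bn_{2,k}-\bn_{1,k})^+ .$$
Then
\begin{equation}\label{eq:g}
\bg_1+\bg_2\leq\bC,\qquad\min_k\bn_{2,k}\leq\bC-\bg_1,\qquad\min_k\bn_{1,k}\leq\bC-\bg_2 .
\end{equation}
The last two inequalities follow from $\bn_{u,k}\leq\bC$. So does the first, on any carrier where $\bg_1$ or $\bg_2$ is zero. If both are positive, the maxima are attained at distinct nodes $k$ and $k'$. Apply (\ref{eq:tin}) at full power to the matching that joins hub $1$ to $k$ and hub $2$ to $k'$. It gives $n_{1,k}+n_{2,k'}-n_{2,k}-n_{1,k'}\leq C_f$ on that carrier, as required.

A function $\delta$ is \emph{supermodular} if $\delta(\bx)+\delta(\by)\leq\delta(\bx\vee\by)+\delta(\bx\wedge\by)$, where $\vee$ and $\wedge$ denote the maximum and the minimum.

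\begin{lemma}\label{lem:def}
For each code there are nonnegative, nondecreasing, supermodular functions $\delta_1,\delta_2$ on $[0,\infty)^F$ such that
\begin{align}
R_1&\lesssim|\bx|-\delta_1(\bx)+\sum_{k=1}^{L}\delta_2(\bn_{2,k})\qquad\text{for all }\bx\geq\bg_1,\label{eq:a}\\
\delta_1(\bC)&\lesssim|\bC|-R_1,\label{eq:b}
\end{align}
and such that the same inequalities hold with the hubs exchanged.
\end{lemma}

We first deduce the theorem. For $\bx,\by\leq\bC$ we have $\delta_2(\bx)+\delta_2(\by)\leq\delta_2(\bC)+\delta_2(\bx\wedge\by)$. Using this $L-1$ times, and then (\ref{eq:g}), gives
$$\sum_k\delta_2(\bn_{2,k})\leq(L-1)\delta_2(\bC)+\delta_2(\bC-\bg_1).$$
By (\ref{eq:g}), we may apply (\ref{eq:a}) both with $\bx=\bg_1$ and with $\bx=\bC-\bg_2$. This yields
\begin{align*}
R_1&\lesssim|\bg_1|+L\,\delta_2(\bC),\\
R_1&\lesssim|\bC|-|\bg_2|-\delta_1(\bC-\bg_2)+(L-1)\delta_2(\bC)+\delta_2(\bC-\bg_1).
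\end{align*}
Add these to the two corresponding inequalities for $R_2$. All terms involving $\bg_1$ and $\bg_2$ cancel. With (\ref{eq:b}) we get
$$2R\lesssim2|\bC|+(2L-1)\big(\delta_1(\bC)+\delta_2(\bC)\big)\lesssim2|\bC|+(2L-1)(2|\bC|-R).$$
Hence $(2L+1)R\lesssim4L|\bC|\leq4L\,\Cs$, which is the claim.

It remains to prove Lemma \ref{lem:def}. The side information used below is of the kind used for the $2\times2$ channel in \cite{HCJ}.

\subsection*{Case 1 : The hubs are transmitters}

With $G_u$ as in Appendix \ref{app:prelim}, define
$$\delta_u(\bx)=|\bx|-\tfrac1TI(X_u;G_u(\bx)).$$
Then $\delta_u(\mathbf{0})=0$. Observations of $X_u$ in independent Gaussian noises are equivalent to a single observation with the sum of their SNRs. For $\bx\leq\by$, the observation $G_u(\by)$ is thus equivalent to $G_u(\bx)$ together with a further observation of SNR $e^{y_f}-e^{x_f}$ on carrier $f$. By Lemma \ref{lem:gauss}, the further observation adds at most $T(|\by|-|\bx|)$ to the information. So $\delta_u$ is nondecreasing, and hence nonnegative.

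For arbitrary $\bx,\by$, put $G=G_u(\bx\wedge\by)$. Let $V$ and $V'$ be the further observations that turn $G$ into $G_u(\bx)$ and $G_u(\by)$ respectively. Together they turn it into $G_u(\bx\vee\by)$. Since conditioning reduces entropy, $I(X_u;V'|G,V)\leq I(X_u;V'|G)$. This is supermodularity.

Inequality (\ref{eq:b}) follows from (\ref{eq:enh}). For (\ref{eq:a}), let $G=G_1(\bx)$ with $\bx\geq\bg_1$. By Fano's inequality,
\begin{align*}
TR_1&\leq I(X_1;G)+\sum_kH(W_{k,1}|G)\\
&\leq T\big(|\bx|-\delta_1(\bx)\big)+\sum_k\big(h(Y_k|G)-h(Y_k|X_1)\big)+o(T).
\end{align*}
By the definition of $\delta_2$,
$$h(Y_k|X_1)-h(Z_k)=T\big(|\bn_{2,k}|-\delta_2(\bn_{2,k})\big).$$
The condition $\bx\geq\bg_1$ gives $a_{k,1}(f)e^{-x_f}\leq1+a_{k,2}(f)$. By Lemma \ref{lem:gauss},
$$h(Y_k|G)-h(Z_k)\leq T\sum_f\log\big(1+a_{k,2}(f)+a_{k,1}(f)e^{-x_f}\big)\leq T\big(|\bn_{2,k}|+F\log2\big).$$
These three relations prove (\ref{eq:a}).

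\subsection*{Case 2 : The hubs are receivers}

Let $W_u$ denote all messages for Receiver $u$, and $X$ all inputs. Let $Y_u[\bx]=Y_u+\tilde Z[\bx]$, where $\tilde Z[\bx]$ is fresh Gaussian noise of variance $e^{x_f}-1$ on carrier $f$. Define
$$T\delta_u(\bx)=I(X;Y_u|W_u)-I(X;Y_u[\bx]\,|W_u)=T|\bx|+h(Y_u|W_u)-h(Y_u[\bx]\,|W_u).$$
By data processing, $\delta_u$ is nonnegative and nondecreasing. For independent $U,V,V'$, we have the submodularity of the entropy of sums \cite{Madiman}:
$$h(U+V+V')-h(U+V)=I(V';U+V+V')\leq I(V';U+V')=h(U+V')-h(U).$$
Apply this conditionally on $W_u$, with $U=Y_u[\bx\wedge\by]$. Take for $V$ and $V'$ the extra noises that lead to $Y_u[\bx]$ and $Y_u[\by]$. This shows that $\delta_u$ is supermodular.

By Fano's inequality and $h(Y_1)\leq h(Y_1[\bx])$,
\begin{equation}\label{eq:rx}
TR_1-o(T)\leq h(Y_1[\bx])-h(Y_1|W_1)=I(W_1;Y_1[\bx])+T\big(|\bx|-\delta_1(\bx)\big).
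\end{equation}
By (\ref{eq:mac}), $I(W_1;Y_1[\bC])\leq TF\log2$. This proves (\ref{eq:b}).

Now let $\bx\geq\bg_1$. Let $V_k$ be given on carrier $f$ by $h_{2,k}(f)X_k(f)$ plus fresh $\mathcal{CN}(0,1)$ noise, and let $V=(V_1,\ldots,V_L)$. Since $W_1$ and $W_2$ are independent,
\begin{equation}\label{eq:rx2}
I(W_1;Y_1[\bx])\leq I(X;V,Y_1[\bx]\,|W_2)\leq\sum_kI(X_k;V_k|W_2)+I(X;Y_1[\bx]\,|V,W_2).
\end{equation}
By Lemma \ref{lem:gauss}, the last term is at most
$$T\sum_f\log\Big(1+e^{-x_f}\sum_k\frac{a_{1,k}(f)}{1+a_{2,k}(f)}\Big)\leq TF\log(1+L).$$
The inputs remain independent given $W_2$. Writing $X_{-k}$ for the inputs other than $X_k$, we therefore have
\begin{align*}
T\delta_2(\bn_{2,k})&=I\big(X;Y_2\,\big|\,Y_2[\bn_{2,k}],W_2\big)\\
&\geq I\big(X_k;Y_2\,\big|\,Y_2[\bn_{2,k}],W_2,X_{-k}\big)\\
&=I(X_k;V_k|W_2)-I\big(X_k;V_k+\tilde Z[\bn_{2,k}]\,\big|W_2\big)\\
&\geq I(X_k;V_k|W_2)-TF\log2 .
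\end{align*}
The last step holds because the total noise variance $1+a_{2,k}(f)$ exceeds the signal power. Substituting these bounds into (\ref{eq:rx2}) and (\ref{eq:rx}) proves (\ref{eq:a}).

Both cases are symmetric in the two hubs, so Lemma \ref{lem:def} and Theorem \ref{thm:two} are proved.

\end{document}
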